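# No Constant Number of Items Suffices for Group Envy-free Allocation of Goods and Chores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far group envy-freeness must be relaxed when indivisible goods and chores are allocated together. A group is envious if it can redistribute the bundles of an equally large group so that every member strictly gains. With additive utilities and only goods, or only chores, such envy can be avoided if each member disregards one item. We prove that for mixtures no constant number of items is enough. For every $k$ there is an additive instance with $O(k^2)$ agents in which every allocation leaves a group of $O(k)$ agents envious, even if $k$ items are deleted from both the old and the new bundle of each member. The utilities can be arbitrarily close to identical. The dependence on the group size is optimal: for additive utilities, protecting all groups of size at most $s$ takes $\Theta(s)$ deletions per member. For groups of unrestricted size, the impossibility also holds with goods alone and separable concave utilities, which are gross substitutes. On the positive side, for additive utilities one good and one chore per agent suffice if the goods are deleted before the redistribution.

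## 1 Introduction

Envy-freeness cannot be guaranteed when items are indivisible. The usual remedy is to disregard a single item, which gives envy-freeness up to one item (EF1). For additive utilities this remedy works for goods, for chores and for mixtures of the two (Aziz et al., 2022).

Group envy-freeness (Berliant et al., 1992) asks for more. No group should be able to do better by redistributing the bundles of a group of the same size. Conitzer et al. (2019) showed that for additive goods the usual remedy still works. They gave two versions of it, in which one good per agent is deleted either *before* or *after* the redistribution.

Aziz and Rey (2019) extended the "after" version to goods and chores, under the name *group envy-freeness up to one item* (GEF1). Their main open question is whether GEF1 allocations always exist for additive utilities. A failure at one item would leave the underlying issue unsettled, because deleting one good *and* one chore, or a few of each, might still be enough. Such a repair does succeed for pairwise fairness combined with efficiency (Lin et al., 2026; Shah, 2026). We show that it cannot succeed for group envy-freeness.

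**Contributions.** We work with a very weak criterion, w-GEF$k$. A group may object only if all its members strictly gain, whichever $k$ items are deleted from each old bundle and each new bundle.

Our main result is that, for every $k$, some additive instance with $O(k^2)$ agents has no w-GEF$k$ allocation (Theorem 3). In these instances all goods have the same value for everyone, all chore costs lie in $[1-\varepsilon,1]$ for an arbitrarily small fixed $\varepsilon>0$, and the objecting groups have $O(k)$ members. For exactly identical additive utilities, $k=1$ suffices (Theorem 1).

The same construction shows that the result of Conitzer et al. does not survive a mild departure from additivity. For every $k$, w-GEF$k$ allocations can fail to exist with only goods and separable concave utilities (Theorem 4).

We complement this with an existence result for a "before" criterion under additive utilities (Theorem 2). It implies that our lower bound is tight in the group size, up to a constant factor. The table gives the least $k$ for which w-GEF$k$ can be guaranteed.

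| Setting | Least $k$ | Source |
|---|---|---|
| Additive, only goods | 1 | Conitzer et al. (2019) |
| Additive, only chores | 1 | Corollary 1; also follows from Mahara (2025) |
| Additive and identical, goods and chores | 1 | Theorem 1 |
| Additive, goods and chores, groups of size at most $s$ | $\Theta(s)$ | Corollary 2 |
| Additive, goods and chores, at most $n$ agents | $\Omega(\sqrt n)$ and at most $n$ | Corollary 2 |
| Separable concave, only goods, at most $n$ agents | $\Omega(\sqrt n)$ | Theorem 4 |

Theorem 3 is proved in full in the main text. All remaining proofs are completed in the appendix.

## 2 Related Work

Conitzer et al. (2019) proved that locally Nash-optimal allocations of additive goods satisfy both of their relaxations, GF1A ("after") and GF1B ("before"). Aziz and Rey (2019) studied GEF1 for identical and for ternary symmetric utilities. They also gave a two-agent instance with complementary goods and no GEF1 allocation. For divisible mixtures of goods and chores, competitive allocations exist (Bogomolnaia et al., 2017).

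Prices have been the main tool for combining pairwise fairness with efficiency. Barman et al. (2018) used them for goods. Mahara (2025) used them, with a fixed-point argument, for chores. For mixtures, Barman and Verma (2025), Lin et al. (2026) and Shah (2026) combine fractional Pareto-optimality with slight weakenings of EF1. Our Theorem 2 builds on these methods. Mackenzie and Suzuki (2026) showed that EF1 can be incompatible with fractional Pareto-optimality for additive mixtures, and with Pareto-optimality for submodular goods. These results do not imply ours, since w-GEF$k$ requires neither EF1 nor Pareto-optimality.

Bounds of order $\sqrt n$ also arise when fixed groups consume a bundle jointly (Manurangsi and Suksompong, 2021). That model is different, and its bounds come from discrepancy theory.

Two ingredients of our construction have precedents. A rich family of preferences can force envy-free and efficient allocations to have equal incomes (Champsaur and Laroque, 1981), and Shah (2026) uses agents placed on a fine grid for a related purpose. The correspondence between a chore and $n-1$ copies of a good is due to Gafni et al. (2023).

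## 3 Preliminaries

Let $\mathcal N$ be a set of $n$ agents and $\mathcal O$ a finite set of items. Agent $i$ has a utility function $u_i:2^{\mathcal O}\to\mathbb R$. It is *additive* if $u_i(X)=\sum_{o\in X}u_i(o)$. In that case an item is a good for $i$ if $u_i(o)\ge0$ and a chore for $i$ if $u_i(o)\le0$.

A utility function over goods is *separable concave* if the items are partitioned into types and the function is a sum, over the types, of a non-decreasing concave function of the number of items of that type. Such functions are gross substitutes, and in particular submodular (Murota, 2003).

We write $\Pi(O,S)$ for the set of partitions of $O\subseteq\mathcal O$ into possibly empty bundles indexed by $S\subseteq\mathcal N$. An *allocation* is an element $\pi$ of $\Pi(\mathcal O,\mathcal N)$, and $\pi_T=\bigcup_{j\in T}\pi_j$. It is *Pareto-optimal* if no allocation is at least as good for every agent and better for some agent. Finally, $x^+=\max\{x,0\}$.

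## 4 Fairness criteria for groups up to $k$ items

**Definition 1 (w-GEF$k$).** Let $S,T\subseteq\mathcal N$ with $|S|=|T|\ge1$. The pair $(S,T)$ *$k$-blocks* an allocation $\pi$ if there is $\pi'\in\Pi(\pi_T,S)$ such that
$$u_i(\pi'_i\setminus X)>u_i(\pi_i\setminus Y)\qquad\text{for all } i\in S \text{ and all } X,Y\subseteq\mathcal O \text{ with } |X|,|Y|\le k.$$
The *size* of the pair is $|S|$. An allocation is *weakly group envy-free up to $k$ items* (w-GEF$k$) if no pair $k$-blocks it.

The groups may overlap. In GEF1, each member deletes a single item, and a Pareto improvement for $S$ already counts as an objection. Every 1-blocking pair is therefore a violation of GEF1, so
$$\text{GEF1}\ \Rightarrow\ \text{w-GEF1}\ \Rightarrow\ \text{w-GEF2}\ \Rightarrow\ \cdots$$
Our negative results thus apply to GEF1 and to everything stronger. They do not depend on ties or on indifferent group members.

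The second criterion adapts GF1B to mixtures. It allows groups of different sizes.

**Definition 2 (GF[1,1]B).** Suppose that utilities are additive. An allocation $\pi$ is *group fair up to one good and one chore before* if there are sets $G_i,C_i\subseteq\pi_i$, each with at most one item, such that:

- any item in $G_i$ has positive utility for $i$, and any item in $C_i$ has negative utility for $i$;
- for all non-empty $S,T\subseteq\mathcal N$, no $\pi'\in\Pi\big(\bigcup_{j\in T}(\pi_j\setminus G_j),S\big)$ satisfies $\frac{|S|}{|T|}u_i(\pi'_i)>u_i(\pi_i\setminus C_i)$ for all $i\in S$.

The difference between the two definitions is that in Definition 2 all the deleted goods may be charged to the same member of $S$.

## 5 The Netting Algorithm for identical utilities

Suppose that all agents have the same additive utility function $u$. The Netting Algorithm assigns items of utility zero arbitrarily and treats the others as follows.

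1. If $u(\mathcal O)\le0$, give all goods to one agent. Then give the chores, one at a time, to a currently best-off agent.
2. If $u(\mathcal O)>0$, sort the goods by non-increasing utility. Let $K$ be the shortest prefix whose union with all the chores has non-negative utility, and merge this union into one item. Give this item and the remaining goods, by non-increasing utility, to a currently worst-off agent.

**Theorem 1.** *For identical additive utilities, the Netting Algorithm returns a w-GEF1 allocation in polynomial time.*

*Sketch of the proof.* We find prices and a threshold such that every allocated bundle costs at most the threshold, while every bundle in a blocking redistribution costs more. See Appendix A. ∎

Aziz and Rey (2019) state the corresponding result for GEF1. Their proof uses the claim that, for identical utilities, envy-freeness up to any item (EFX) implies GEF1. We give a separate proof because this claim fails for mixtures. Let one agent hold a chore of utility $-1$ and six goods of utility $1/6$. Let three agents hold one good of utility 1 each, and let four agents hold nothing. This allocation is EFX, but the last four agents 1-block it using the bundles of the first four. One takes the chore and the three large goods, and the others take two small goods each.

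## 6 Existence when goods are deleted before the redistribution

We use a price lemma in the style of Mahara (2025) and Barman and Verma (2025). When all agents strictly agree on the sign of every item, it corresponds to the price-EF[1,1] guarantee of Shah (2026). The terms $\eta w_i$ below handle arbitrary signs, much as the auxiliary item of Barman and Verma does.

**Lemma 1.** *For additive utilities and any $\eta>0$, there are weights $w_i>0$, a number $t$, an allocation $\pi$, and sets $G_i,C_i\subseteq\pi_i$ of at most one item each, of positive and negative utility for $i$ respectively, with the following property. For the prices $p(o)=\max_j w_ju_j(o)$ and every agent $i$,*
$$p(o)=w_iu_i(o)\ \text{ for } o\in\pi_i,\qquad p(\pi_i\setminus G_i)\le t-\eta w_i\le p(\pi_i\setminus C_i).$$

*Sketch of the proof.* A fixed point equalizes a modified spending function, and the resulting fractional allocation is rounded along a forest. See Appendix B. ∎

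**Theorem 2.** *Every additive instance with goods and chores has an allocation that is Pareto-optimal and GF[1,1]B.*

*Proof.* Choose $\eta>0$ smaller than every positive number of the form $\frac ab u_i(X)-u_i(Y)$, where $a,b\in\{1,\dots,n\}$ and $X,Y\subseteq\mathcal O$. The allocation of Lemma 1 maximizes a positively weighted sum of utilities, so it is Pareto-optimal.

Suppose that $S,T,\pi'$ violate Definition 2. For every $i\in S$,
$$\tfrac{|S|}{|T|}\,p(\pi'_i)\ \ge\ w_i\tfrac{|S|}{|T|}\,u_i(\pi'_i)\ >\ w_i\big(u_i(\pi_i\setminus C_i)+\eta\big)\ \ge\ t.$$
Hence the redistributed items have total price greater than $|T|t$. But their total price is $\sum_{j\in T}p(\pi_j\setminus G_j)\le|T|t$. ∎

**Corollary 1.** *Every additive instance has an allocation that, for every $s\ge1$, is not $s$-blocked by any pair of size at most $s$. If there are only chores, this allocation is w-GEF1.*

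*Proof.* Take the allocation of Theorem 2. In Definition 1, use $X=\bigcup_{j\in T}G_j$ and $Y=C_i$. If there are only chores, $X$ is empty. ∎

## 7 Non-existence of w-GEF$k$ allocations

We now show that the linear dependence on $s$ in Corollary 1 is unavoidable. One argument will cover both additive mixtures and separable concave goods.

### 7.1 The construction

Fix an integer $k\ge1$ and a number $\varepsilon$ such that $1/\varepsilon\ge10$ is an integer. Set
$$V=\frac{1000}{\varepsilon},\qquad M=\frac{40k}{\varepsilon},\qquad L=VM,\qquad N=\frac{40L}{\varepsilon},\qquad n=N^2,$$
$$\delta=\frac1{16kn^2},\qquad \sigma=k\delta,\qquad \theta=4N\sigma=\frac1{4nN}.$$
In particular $V\ge10^4$, $M\ge400$ and $N\ge400L$.

The agents form $N$ *teams* of $N$ members, and $(g,j)$ denotes member $j$ of team $g$. There are $N+1$ *types of work*, numbered $0,\dots,N$. The amounts to be done are
$$d_0=20LN=\varepsilon n/2,\qquad d_1=\dots=d_N=N.$$
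For agent $i=(g,j)$, one unit of type $\tau$ costs
$$c_i(\tau)=\begin{cases}\max\{1-\varepsilon,\ j/N\}&\text{if }\tau=g,\\ 1&\text{otherwise.}\end{cases}$$
All unit costs are multiples of $1/N$ and lie in $[0.9,1]$. There are also $M$ indivisible *prizes*, each worth $V$ to every agent. We turn these data into two instances.

- **The additive instance $I^{\pm}$.** The items are the prizes and $d_\tau/\delta$ chores of each type $\tau$. A chore of type $\tau$ has utility $-\delta c_i(\tau)$ for agent $i$.
- **The goods-only instance $I^{+}$.** The items are the prizes and $(n-1)d_\tau/\delta$ *waivers* of each type $\tau$. A bundle with $h$ prizes and $a_\tau$ waivers of type $\tau$ has utility $Vh+\sum_\tau c_i(\tau)\min\{\delta a_\tau,d_\tau\}$ for agent $i$. This is separable concave.

The idea is easiest to see as a labour market in which everybody must earn 1. If type $g$ pays $p\in(1-\varepsilon,1)$ per unit, it attracts about $pN$ members of team $g$. Its total pay is also $pN$. Thus *every* such wage balances the market.

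This balance is fragile. If a prize holder takes over more than a few units of type $g$, no wage above $1-\varepsilon$ can be sustained. Prize holders therefore cannot pay for their prizes with work on which they make a profit. An agent in an undisturbed team can, and she will be able to outbid all prize holders at once. She then receives so many prizes that deleting $k$ of them does not cancel her gain.

### 7.2 Loads and blocking pairs

Fix an allocation $\pi$ of either instance, and let $h_i$ be the number of prizes of agent $i$. We define her *load* $z_i$ and her *waste* $\omega_i$, which are vectors indexed by types.

- In $I^\pm$, $z_i(\tau)$ is $\delta$ times her number of chores of type $\tau$, and $\omega_i=0$.
- In $I^+$, if she has $a_\tau$ waivers of type $\tau$, then $z_i(\tau)=(d_\tau-\delta a_\tau)^+$ and $\omega_i(\tau)=(\delta a_\tau-d_\tau)^+$.

In both instances her utility is $Vh_i-c_i\cdot z_i$ plus a constant, and
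$$\sum_{i\in\mathcal N}\big(z_i(\tau)-\omega_i(\tau)\big)=d_\tau\qquad\text{for every type }\tau.\tag{1}$$
We write $|z|=\sum_\tau z(\tau)$.

**Lemma 2.** *Let $|S|=|T|\ge1$. For $i\in S$, let $h'_i\ge0$ be an integer and let each $z'_i(\tau)\in[0,d_\tau]$ be a multiple of $\delta$. Suppose that*
$$\sum_{i\in S}h'_i\le\sum_{j\in T}h_j,\qquad \sum_{i\in S}z'_i\ge\sum_{j\in T}(z_j-\omega_j)\ \text{ coordinatewise},$$
*and that for every $i\in S$,*
$$V(h'_i-k)^+-c_i\cdot z'_i\ >\ Vh_i-c_i\cdot z_i+\sigma.$$
*Then $(S,T)$ $k$-blocks $\pi$.*

*Proof.* The items of $\pi_T$ can be distributed so that each $i\in S$ has at least $h'_i$ prizes and load at most $z'_i$. This is immediate in $I^\pm$. In $I^+$, the number of type-$\tau$ waivers in $\pi_T$, multiplied by $\delta$, is
$$|T|d_\tau-\sum_{j\in T}\big(z_j(\tau)-\omega_j(\tau)\big)\ \ge\ \sum_{i\in S}\big(d_\tau-z'_i(\tau)\big).$$

After $k$ deletions, the new bundle still has at least $(h'_i-k)^+$ prizes. In $I^\pm$, deletions do not raise the new cost, and they raise the old utility by at most $\sigma$. In $I^+$, they raise the new cost by at most $\sigma$, and they do not raise the old utility. ∎

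Until the end of Section 7.4 we make the following assumption, aiming at a contradiction.

> **(A)** In $I^\pm$, no pair of size at most $2L$ $k$-blocks $\pi$. In $I^+$, no pair $k$-blocks $\pi$.

An agent is a *winner* if she holds a prize, and a *worker* otherwise. Let $W$ and $P$ be the sets of winners and workers, so $1\le|W|\le M$. Let $y=\min_{i\in P}|z_i|$. We say that $i$ *uses* type $\tau$ if $z_i(\tau)\ge\theta$.

**Lemma 3.**

*(a) For every agent $i$ and worker $j$, $c_i\cdot z_i\le Vh_i+c_i\cdot z_j+\sigma$. In particular, $c_i\cdot z_i\le Vh_i+y+\sigma$.*

*(b) We have $0.8\le y\le1.5$. Every worker has $|z_i|\le2$, the winners have total load at most $2L$, and every type is used by some worker.*

*(c) For each type, the total waste of the workers is at most 1, and that of the winners is at most $N$.*

*Proof.* For (a), apply Lemma 2 with $S=\{i\}$, $T=\{j\}$, $h'_i=0$ and $z'_i=z_j$.

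By (1), the total load is at least $n$. Summing (a) gives $0.9n\le L+n(y+\sigma)$, so $y\ge0.8$. In $I^\pm$ the total load is at most $1.05n$, so $y\le1.05n/(n-M)\le1.5$, and (c) is trivial. For $I^+$, the bound $y\le1.5$ and part (c) are proved in Appendix C.

Given $y\le1.5$, part (a) bounds a worker's load by $(1.5+\sigma)/0.9\le2$. It bounds the winners' total load by $(L+2M)/0.9\le2L$. So the workers carry at least $N-2L>n\theta$ of each type, and one of them uses it. ∎

Let $x_\tau=\sum_{i\in P}z_i(\tau)$ be the workers' load of type $\tau$. Let $r_\tau=\sum_{i\in W}(z_i(\tau)-\omega_i(\tau))$ be the winners' net load. By (1) and Lemma 3,
$$d_\tau-r_\tau\le x_\tau\le d_\tau-r_\tau+1,\qquad r_\tau\ge-N,\qquad \sum_\tau r_\tau^+\le2L.\tag{2}$$

### 7.3 Wages

For each team $g$, define the *wage*
$$p_g=\max\{c_i(g): i\text{ is a worker who uses type }g\},\qquad J_g=Np_g.$$
Then $J_g$ is an integer between $(1-\varepsilon)N$ and $N$. A worker with $c_i(g)>p_g$ does not use type $g$. A worker with $c_i(g)<p_g$ is called a *specialist* of $g$. She necessarily belongs to team $g$.

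**Lemma 4.** *A specialist of $g$ uses no type other than $g$. Her total load on the other types is therefore at most $N\theta=1/(4n)$.*

*Proof.* Suppose that the specialist $i$ uses $\tau\ne g$, so that $c_i(\tau)=1$. Let $j$ be a worker who uses $g$ and has $c_j(g)=p_g$. Move $\theta$ units of type $g$ from $j$ to $i$, and $\theta p_g-2\sigma$ units of type $\tau$ from $i$ to $j$. Both amounts are multiples of $\delta$.

The cost of $j$ falls by at least $2\sigma$. The cost of $i$ falls by $\theta(p_g-c_i(g))-2\sigma\ge\theta/N-2\sigma=2\sigma$. Lemma 2 with $S=T=\{i,j\}$ contradicts (A). ∎

A team is *plain* if it contains no winner.

**Lemma 5.** *Let $g$ be a plain team. Every member $i$ satisfies*
$$z_i(g)\le\frac{Ny}{J_g-1}+\frac1n.\tag{3}$$
*Moreover, if $p_g<1$, then $x_g\le Ny+2$.*

*Proof.* Write $J=J_g$. If $p_g=1-\varepsilon$, Lemma 3(a) gives $z_i(g)\le(y+\sigma)N/J$, which implies (3).

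Otherwise $j=(g,J-1)$ is a specialist with $c_j(g)=(J-1)/N$, so $z_j(g)\le(y+\sigma)N/(J-1)$. By Lemmas 3(a) and 4,
$$c_i(g)z_i(g)\le c_i(g)z_j(g)+\tfrac1{4n}+\sigma.$$
Dividing by $c_i(g)\ge0.9$ gives (3).

If $p_g<1$, the only workers who can use $g$ are $(g,1),\dots,(g,J)$. Hence
$$x_g\le J\Big(\frac{Ny}{J-1}+\frac1n\Big)+n\theta\le Ny+\frac{Ny}{J-1}+\frac2N\le Ny+2.\qquad∎$$

The amount of type-0 work now prevents the wages from being almost all high or almost all low.

**Lemma 6.** *We have $Ny\ge N-3$, and some plain team $g^*$ has $p_{g^*}>1-3\varepsilon/4$.*

*Proof.* Suppose that $Ny<N-3$. By Lemma 3(a), every worker then has type-0 load at most $y+\sigma\le1$.

Consider a plain team with $r_g\le1$. By (2), $x_g\ge N-1>Ny+2$, so $p_g=1$ by Lemma 5. All its members except $(g,N)$ are specialists, and the team's type-0 load is at most 2.

By (2), there are at most $M+2L\le3L$ other teams. Counting the winners as well, the total type-0 load is at most $2N+3LN+2L<d_0$. This contradicts (1).

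Now suppose that every plain team has $p_g\le1-3\varepsilon/4$. The last $3\varepsilon N/4=30L$ members of a plain team have $c_i(g)>p_g$ for *every* plain team $g$, so they use none of these types. Each of them therefore has load at least $y-N\theta\ge0.99$ on the remaining types. This amounts to at least $0.99\cdot30L(N-M)\ge29LN$ in total.

The remaining types are type 0 and at most $M$ others. By (2), the workers' load on them is at most $d_0+MN+(M+1)(N+1)\le21LN$, a contradiction. ∎

The next lemma is the fragility described in Section 7.1. Its bound does not depend on the value $V$ of a prize.

**Lemma 7.** *If team $g$ contains exactly $q\ge1$ winners and $p_g>1-\varepsilon$, then $r_g\le13q$.*

*Proof.* Write $J=J_g$. We claim that every specialist $i$ of $g$ satisfies
$$z_i(g)\ge\frac{N(y-1/n)}{J+q+1}.$$
If $J+q+1>N$, this follows from $z_i(g)\ge y-1/(4n)$. Otherwise, one of the agents $(g,J+1),\dots,(g,J+q+1)$ is a worker $j$. She does not use $g$, so Lemmas 3(a) and 4 give
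$$y-\theta\ \le\ c_j\cdot z_j\ \le\ \frac{J+q+1}{N}\,z_i(g)+\frac1{4n}+\sigma.$$
This proves the claim.

Since $p_g>1-\varepsilon$, there are at least $J-1-q$ specialists. Using $Ny/J\le2$ and Lemma 6,
$$x_g\ \ge\ \Big(Ny-\frac1N\Big)\Big(1-\frac{2(q+1)}{J+q+1}\Big)\ \ge\ Ny-1-4(q+1)\ \ge\ N-4q-8.$$
By (2), $r_g\le N+1-x_g\le4q+9\le13q$. ∎

### 7.4 The blocking group

We first find workers who would gladly exchange their own loads for shares of the winners' work.

**Lemma 8.** *There is a set $H$ of workers, none of them in a plain team, with*
$$M\le|H|\le(1+\varepsilon/8)(V+17)M/y,$$
*and there are loads $(z'_i)_{i\in H}$, in multiples of $\delta$, such that $\sum_{i\in H}z'_i\ge r$ and $c_i\cdot z'_i<c_i\cdot z_i-\sigma$ for all $i\in H$.*

*Proof.* Consider a team $g$ with $q\ge1$ winners, who hold $h\ge q$ prizes in total. Let their total load be $a$ on type $g$ and $b$ on all other types together. By Lemma 3(a),
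$$(1-\varepsilon)a+b\le(V+2)h.$$
We define a load vector $Z_g$, a set of $2L=\varepsilon N/20$ *candidates* in team $g$, and a vector $\hat c$ that bounds the unit costs of the candidates from above.

- *Case $p_g=1-\varepsilon$.* Let $Z_g$ be the total load of the team's winners. The candidates are $(g,J_g+1),\dots,(g,J_g+2L)$. Put $\hat c(g)=1-\varepsilon+\varepsilon/20\le(1+\varepsilon/18)(1-\varepsilon)$, and $\hat c=1$ on the other types. A candidate who is a worker does not use $g$, so her current cost is at least $y-\theta$.
- *Case $p_g>1-\varepsilon$.* Let $Z_g$ be the total load of the team's winners, with its entry $a$ replaced by $\min\{a,13q\}$. The candidates are the last $2L$ members of the team, and $\hat c=1$ on all types. All unit costs of a candidate are at least $1-\varepsilon/20$.

In both cases $\hat c\cdot Z_g\le(1+\varepsilon/18)(V+15)h$, and every candidate who is a worker has current cost at least $(1-\varepsilon/20)y$.

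Split $Z_g$ greedily, in steps of $\delta$, into parts of $\hat c$-cost at most $(1-\varepsilon/19)y$. Every part but the last costs at least $(1-\varepsilon/19)y-\delta\ge(1-\varepsilon/18)y$. Since $(1+\varepsilon/18)/(1-\varepsilon/18)\le1+\varepsilon/8$, the number of parts is at most
$$m_g=\big\lceil(1+\varepsilon/8)(V+15)h/y\big\rceil.$$
We have $h\le m_g\le1.3L$, and at least $2L-M\ge1.3L$ candidates are workers. Put $m_g$ of these into $H$ and give them one part each, allowing empty parts. Each lowers her cost by at least $\varepsilon y/380>\sigma$.

Summing $m_g$ over the at most $M$ teams with winners, and using $y\le1.5$, gives the bounds on $|H|$.

It remains to check that $\sum_gZ_g(\tau)\ge r_\tau$. If no entry of type $\tau$ was reduced, the left side is the winners' entire load of that type. If one was reduced, then $Z_\tau(\tau)=13q\ge r_\tau$ by Lemma 7. ∎

**Lemma 9.** *Assumption (A) is false.*

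*Proof.* Take $g^*$ from Lemma 6 and $H$ from Lemma 8. Let $i^*=(g^*,1)$, and let $Q$ consist of the first $|H|+1-|W|$ members of team $g^*$. Put
$$S=H\cup\{i^*\},\qquad T=W\cup Q.$$
Then $|S|=|T|=|H|+1\le2L$. Give the members of $H$ the loads of Lemma 8 and no prizes. Give $i^*$ all $M$ prizes and the load $z'_{i^*}=\sum_{j\in Q}z_j$. These loads cover the net load of $T$, and each has size at most $4L\le N$. The members of $H$ satisfy the inequality of Lemma 2. We check it for $i^*$.

By integrality, $J_{g^*}-1\ge(1-3\varepsilon/4)N$. So all members of $Q$ are specialists. By (3) and Lemma 4, for $j\in Q$,
$$c_{i^*}\cdot z_j\ \le\ \frac{1-\varepsilon}{1-3\varepsilon/4}\,y+\frac2n\ \le\ (1-\varepsilon/4)y+\frac2n\ \le\ (1-\varepsilon/5)y.$$
Since $|Q|\le|H|$ and $17/V\le\varepsilon/40$,
$$c_{i^*}\cdot z'_{i^*}\ \le\ (1-\varepsilon/5)(1+\varepsilon/8)(1+\varepsilon/40)L\ \le\ (1-\varepsilon/20)L.$$
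On the other hand, $V(M-k)=(1-\varepsilon/40)L$. Therefore
$$V(M-k)-c_{i^*}\cdot z'_{i^*}\ \ge\ \varepsilon L/40\ >\ \sigma.$$
Agent $i^*$ holds no prize in $\pi$, so her inequality holds too. By Lemma 2, $(S,T)$ $k$-blocks $\pi$. ∎

### 7.5 The lower bounds

The allocation $\pi$ was arbitrary. Applying Lemma 9 to $I^\pm$, and dividing all utilities by $\delta$, gives our main result.

**Theorem 3.** *Let $k\ge1$ and $1/\varepsilon\ge10$ be integers. There is an additive instance with $n=(1.6\cdot10^6\,k/\varepsilon^3)^2$ agents and $O(kn^3)$ items such that:*

1. *every item is a good for all agents or a chore for all agents;*
2. *all goods have one common value, and all chore utilities lie in $[-1,-(1-\varepsilon)]$;*
3. *every allocation is $k$-blocked by a pair of size at most $8\cdot10^4\,k/\varepsilon^2$.*

*In particular, no allocation is w-GEF$k$.*

There are finitely many allocations and all blocking inequalities are strict. Property 3 therefore persists under all sufficiently small perturbations of the utilities.

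**Corollary 2.** *Let $\kappa(s)$ be the least $k$ such that every additive instance has an allocation that is not $k$-blocked by any pair of size at most $s$. Then*
$$\frac{s}{8\cdot10^6}\ <\ \kappa(s)\ \le\ s.$$
*The least $k$ for which all additive instances with at most $n$ agents have a w-GEF$k$ allocation is $\Omega(\sqrt n)$ and at most $n$.*

*Proof.* The upper bounds are Corollary 1. Two agents who both want a single good show that $\kappa(s)\ge1$. The remaining lower bounds follow from Theorem 3 with $\varepsilon=1/10$. ∎

Applying Lemma 9 to $I^+$ with $\varepsilon=1/10$ gives the result for goods.

**Theorem 4.** *For every $k\ge1$, there is an instance with only goods, separable concave utilities, $O(k^2)$ agents and polynomially many items in $k$, in which no allocation is w-GEF$k$.*

The counterexample of Aziz and Rey for monotone utilities concerns one item and relies on complementarities. Theorem 4 holds for any number of items, and its utilities are additive apart from one cap per type, which is the same for all agents.

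## 8 Conclusions

For additive goods, and for additive chores, group envy-freeness can be rescued by disregarding one item per member. For their mixture it cannot be rescued by any constant number of items per member. The number needed grows linearly with the size of the groups, even when utilities are almost identical. Deleting goods before the redistribution avoids the problem, which is a reason to prefer that form of the definition for mixtures.

In terms of the number of agents, a gap remains between $\Omega(\sqrt n)$ and $n$. For separable concave goods we have proved only the lower bound. Our constants are large, and we have not tried to optimize them. It would also be interesting to know whether a constant number of items suffices for additive instances in which every agent can be given positive utility at the same time.

# Appendix

## A Proof of Theorem 1

The running time is clear. Items of utility zero play no role and are given price zero.

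**Case $u(\mathcal O)\le0$.** Let $t$ be the largest final utility. If $t>0$, the holder of the goods was the unique best-off agent throughout. She then received all chores, so $u(\mathcal O)=t>0$, which is excluded. Hence $t\le0$.

An agent without chores has utility at least $0\ge t$. An agent with chores was best off just before receiving her last one, so deleting it gives her utility at least $t$. In a 1-blocking redistribution, every member of $S$ would therefore have $u(\pi'_i)>t$. This contradicts $u(\pi_T)\le|T|t$.

**Case $u(\mathcal O)>0$.** Let $t\ge0$ be the smallest final utility. Let $v$ be the smallest utility of a good in $K$, or the largest utility of any good if $K$ is empty. The merged item has utility $e\in[0,v)$. Define
$$p(o)=\frac{u(o)}{t+u(o)}\ \text{ for goods outside }K,\qquad p(o)=\frac{u(o)}{t+v}\ \text{ for goods in $K$ and for chores.}$$

Count the merged item as one item. Agent $j$ was worst off when she received her last item of positive utility, and that item was her smallest such item. So $u(\pi_j)\le t+u(o)$ for each of her items $o$ of positive utility. Each of these has price at most $u(o)/(t+u(o))\le u(o)/u(\pi_j)$. Hence $p(\pi_j)\le1$.

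Let $\pi'_i$ be a bundle in a 1-blocking redistribution. Its utility exceeds $t$, so it contains a good. Let $b>0$ be the minimum of $v$ and the utility of its best good. Deleting that good shows that $u(\pi'_i)>t+b$. Moreover, every $o\in\pi'_i$ satisfies $p(o)\ge u(o)/(t+b)$:

- for goods outside $K$, because $u(o)\le b$;
- for goods in $K$, because their presence forces $b=v$;
- for chores, because $b\le v$.

Thus $p(\pi'_i)>1$ for all $i\in S$. This contradicts $p(\pi_T)\le|T|$. ∎

## B Proof of Lemma 1

Choose $U>\max_i\sum_o|u_i(o)|$, and choose $0<\gamma<1/n$ with $\gamma(2U+\eta)<\eta/n$. Let
$$\Delta=\Big\{w:\ \sum_iw_i=1,\ w_i\ge\gamma\text{ for all }i\Big\},$$
and let $\mathcal X$ be the polytope of fractional allocations.

**Reduction to generic utilities.** Call the utilities *generic* if $\prod_a u_{i_a}(o_a)\ne\prod_a u_{i_{a+1}}(o_a)$ for every simple cycle $i_1,o_1,\dots,i_\ell,o_\ell,i_{\ell+1}=i_1$ of agents and items along which all utilities are non-zero. Any instance is a limit of generic instances with the same signs, for which the same $U$ and $\gamma$ work.

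We prove the lemma for generic instances with $w\in\Delta$. The general case then follows by passing to a subsequence along which $\pi$, $G_i$ and $C_i$ are constant and the bounded sequence $(w,t)$ converges.

**The fixed point.** For $(w,x)\in\Delta\times\mathcal X$, let $p(o)=\max_jw_ju_j(o)$ and
$$f_i(w,x)=\eta w_i+\sum_o p(o)\,(2x_{io}-1)^+.$$
Map $(w,x)$ to the set of pairs $(w',x')\in\Delta\times\mathcal X$ in which $w'$ minimizes $\sum_iw'_if_i(w,x)$ and $x'$ maximizes $\sum_{i,o}w_iu_i(o)x'_{io}$. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(w,x)$. At this point, $x_{io}>0$ implies $p(o)=w_iu_i(o)$, and every agent whose $f$-value is not minimal has weight $\gamma$.

Suppose that $f_j$ is not minimal. Then $w_j=\gamma$, so $f_j\le\gamma(\eta+U)$. An agent $i$ of largest weight has $w_i\ge1/n>\gamma$, so $f_i$ is minimal. Since $p(o)\ge\gamma u_j(o)$ for all $o$, we get $f_i\ge\eta/n-\gamma U>f_j$, a contradiction. So all the $f_i$ have a common value $t$.

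**Rounding.** We round along a forest, as in Barman and Krishnamurthy (2019). Give each item of price zero to an agent who holds a positive share of it. Give each other unshared item to its owner. Let $D_i$ be the set of items that $i$ has received so far.

By genericity, the remaining items and the agents who share them form a forest. Root each tree at an agent, so that each item has at least one child. An agent who shares nothing forms a tree by herself. Say that $i$ *claims* $o$ if $x_{io}>1/2$. Each item has at most one claimant.

For a bundle $B$, let $I(B)$ be the smallest interval containing $p(B\setminus O)$ for all $O\subseteq B$ with $|O|\le1$. It suffices to achieve $t_i\in I(\pi_i)$ for all $i$, where $t_i=t-\eta w_i$. The two endpoints of $I(\pi_i)$ then provide $G_i$ and $C_i$.

Process the agents from the roots downwards, maintaining the following invariant: when $i$ is processed, her parent item, if any, has been assigned, and it has been assigned to her if she claims it.

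Let $E$ consist of the parent item if $i$ received it, and let $E$ be empty otherwise. Let $F$ be the set of child items that she claims. Let $F^+$ and $F^-$ be its items of positive and negative price. By the definition of $f_i$ and the invariant,
$$p(D_i)+p(F^-)+\min\{0,p(E)\}\ \le\ t_i\ \le\ p(D_i)+p(F^+)+\max\{0,p(E)\}.$$
The left side belongs to $I(D_i\cup E\cup F^-)$, and the right side belongs to $I(D_i\cup E\cup F^+)$.

The intervals of two bundles that differ in one item intersect, since both contain the price of the smaller bundle. So the union of the intervals $I(D_i\cup E\cup F')$ over all $F'\subseteq F$ is an interval, and it contains $t_i$. Give $i$ a set $F'$ whose interval contains $t_i$.

Give each other child item of $i$ to a child who claims it if there is one, and to an arbitrary child otherwise. This preserves the invariant. Every item goes to an agent with a positive share of it, so $p(o)=w_iu_i(o)$ for all $o\in\pi_i$. ∎

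## C Proof of Lemma 3 for the goods-only instance

Part (a) and the bound $y\ge0.8$ were proved in the main text for both instances. We must show that the agents in $I^+$ cannot waste many waivers.

**The bound $y\le1.5$.** Suppose that $y>1.5$. By (1), the total waste is at most the total load. By part (a), this is at most $(L+n(y+\sigma))/0.9\le2ny$. Let $P_0$ consist of the $|W|$ workers of least total waste. Their waste is at most $2nyM/(n-M)\le4My$.

Put $S=P$ and $T=\mathcal N\setminus P_0$. For each type $\tau$, divide the positive part of the net load of $T$ equally among $S$, rounding each share up to a multiple of $\delta$. Each share is at most $d_\tau$, because every $z_j(\tau)$ is.

By (1), the net load of $T$ on type $\tau$ is at most $d_\tau+\sum_{j\in P_0}\omega_j(\tau)$. So each new load has size, and hence cost, at most
$$\frac{1.05n+4My}{n-M}+(N+1)\delta\ \le\ 1.1+0.01y\ <\ 0.9y-\sigma.$$
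Every worker currently has cost at least $0.9y$. Lemma 2 contradicts (A). The rest of part (b) now follows as in the main text.

**Waste of the workers.** Suppose that a worker $i$ has $\omega_i(\tau)\ge\theta$, so that $z_i(\tau)=0$. By (b), another worker $j$ uses $\tau$. Since $|z_i|\ge0.8$, agent $i$ uses some type $\tau'$.

Lower $z_j(\tau)$ by $\theta$, which the waste of $i$ permits, and move $\theta/2$ units of type $\tau'$ from $i$ to $j$. Both costs fall by at least $0.4\theta>\sigma$. Lemma 2 with $S=T=\{i,j\}$ contradicts (A). So the workers' waste of type $\tau$ is at most $n\theta\le1$.

**Waste of the winners.** Suppose that the winners waste more than $N$ of type $\tau$. Let $P_0$ be any set of $|W|$ workers. By (b), the workers outside $P_0$ who use $\tau$ carry at least $N-2L-2M-n\theta\ge5L$ of it, and each carries at most 2. Choose a set $P_1$ of them whose total type-$\tau$ load is between $5L$ and $5L+2\le N$.

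Put $S=P_0\cup P_1$ and $T=W\cup P_1$. The members of $P_0$ receive load zero, which lowers each cost by at least $0.9y>\sigma$. Each $i\in P_1$ drops her type-$\tau$ load, which the winners' waste permits, and keeps her other loads. She also takes at most $z_i(\tau)/2$ units of the winners' load, so her cost falls by at least $0.4z_i(\tau)\ge0.4\theta>\sigma$.

After rounding down to multiples of $\delta$, the members of $P_1$ can absorb at least $2.5L-n\delta\ge2L$ units in this way. This covers the winners' entire load. Lemma 2 again contradicts (A). ∎
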